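\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\cart}{\mathrm{cart}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\E}{\operatorname{\mathbf E}}

\title{The value of watching the buyer in monopoly pricing with search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the model of Gravin and Tang, a seller with $m$ items shows pages of at most $k$ posted prices to a unit-demand buyer with i.i.d.\ values. She stops browsing when a page fails to raise her utility by a fixed amount. We ask by what factor the seller can increase his revenue by watching her browse. For nonnegative prices, all $k\ge2$ and all $n=m/k\ge3$, we determine the largest possible gain up to absolute constants. Seeing her values for the items already displayed is worth a factor $\Theta(\sqrt n)$, and one bit per page can gain this much. The same values are worth only a constant factor if they arrive one page late. Seeing only her cart, that is, her current favorite item, is worth $\Theta(k)$ when $n\ge k^k$, and $\Theta(\sqrt n\log\log n/\log n)$ when $k\ge\sqrt n\ln n$. We also find the exact order in all the remaining regimes.
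\end{abstract}

\section{Introduction}

A printed catalog is fixed before the customer opens it. An online store can compose each page after seeing her reaction to the previous one. The usual reason for doing so is learning: what she liked so far predicts what she will like next. If her values are independent and their distribution is known, this reason disappears. We show that watching her can still be very profitable, because it tells the seller how much he must concede to keep her attention.

We work in the model of Gravin and Tang~\cite{GT}. They prove that, among sequences of pages fixed in advance, a \emph{bait mechanism} is optimal up to a constant factor. Such a mechanism offers gradually improving bargains that keep the buyer browsing, and fills the remaining space with expensive items that she is unlikely to want. The room for improving the bargains is finite, since prices eventually reach zero. A seller who cannot tell how much the buyer liked the last page has to spend this room on precautions.

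This leads to our question. \emph{How much revenue do these precautions cost, and what must the seller observe, and how soon, to avoid them?} The last remark of~\cite{GT} suggests examining how the buyer's cart would affect pricing. We compare the cart with two other kinds of observation and determine the worst-case value of each.

\paragraph{Model for the Watching Seller.}
There are $m$ items and a page holds at most $k$ of them, so the supply suffices for $n=m/k$ full pages. The buyer asks for another page as long as the best offer on each page beats the best offer on the previous one by at least $\Delta$. We distinguish four sellers by what they know when they choose page $t+1$.
\begin{itemize}
\item The \emph{blind} seller knows only that the buyer has not left. This is the seller of~\cite{GT}.
\item The \emph{delayed} seller also knows her values for all items on pages $1,\dots,t-1$.
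\item The \emph{cart} seller knows which item was her favorite after each of pages $1,\dots,t$.
\item The \emph{fully informed} seller knows her values for all items on pages $1,\dots,t$.
\end{itemize}
None of them learns anything about an item before he prices it.

\subsection{Example}

The following informal picture is made precise in Section~\ref{sec:lower}. Let $k=2$ and let $\Delta$ be tiny. An item is usually worth $N$, but with probability $1/N$ it is worth $N+1$. There is also an extremely rare huge value that accounts for nearly all revenue. Each page holds one bait and one item priced for the huge value, so revenue is roughly proportional to the number of pages seen.

A blind seller can lower the bait price by $1+\Delta$ per page, and then he reaches price zero after about $N$ pages. He can instead lower it by $\Delta$ per page. Then, after about $N$ pages, the buyer meets a bait worth $N+1$, is disappointed by the next page, and leaves. A seller who sees her utility makes the large price cut only when it is needed, and keeps her for about $N^2$ pages.

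Here the cart does not help, since it contains the bait in either case. With larger pages, however, the seller can add \emph{probes}, priced almost $1$ above the bait. If a probe ends up in the cart, the bait was not worth $N+1$ and a small price cut is safe. Thus the cart can be used to measure utility, but the measurement takes up space on the page.

\subsection{Related Work}

The closest work is~\cite{GT}, from which we take the model and several ideas. These are the division into bait and expensive items, the use of disjoint intervals to control the buyer's utility, the comparison of a page with its two neighbors, and a doubling argument for tuning the expensive prices. Their intervals come from a lemma on independent random variables that are likely to be in increasing order. Page utilities are no longer independent when the seller watches, so we use a potential function instead. Our proofs do not depend on any result of~\cite{GT}. We know of no earlier bound on the value of observation in this model.

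The ratios we study are adaptivity gaps in the sense of Dean, Goemans and Vondr\'ak~\cite{DGV}. In other pricing models, Correa, Pizarro and Vulcano~\cite{CPV} study the value of observing a buyer's arrival time, and D\"utting, Fischer and Klimm~\cite{DFK} compare static and dynamic prices for identical goods. Gallego and Berbeglia~\cite{GB} bound the advantage of a firm that knows the customer's preferences in advance. Zhang, Liu and Wang~\cite{ZLW} prove a tight logarithmic gap between adaptive and static inspection fees for a buyer who searches optimally. None of these models has the page-to-page improvement constraint that drives our results.

\subsection{Our Results and Techniques}

Let $\Gamma_\del(k,n)$, $\Gamma_\cart(k,n)$ and $\Gamma_\full(k,n)$ be the largest ratios between the optimal revenue of the corresponding seller and that of the blind seller. The supremum is over all $\Delta>0$ and all finitely supported distributions of the i.i.d.\ values. Prices are nonnegative, and all hidden constants are absolute.

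\begin{theorem}\label{thm:full}
For all $k\ge2$ and $n\ge1$, we have $\Gamma_\full(k,n)=\Theta(\sqrt n)$ and $\Gamma_\del(k,n)=\Theta(1)$. The lower bound $\Omega(\sqrt n)$ holds even if the seller only learns, after each page, whether the buyer's utility exceeds a threshold of his choice.
\end{theorem}

\begin{theorem}\label{thm:cart}
For all $k\ge2$ and $n\ge3$, we have $\Gamma_\cart(k,n)=\Theta(G(k,n))$, where
\[
G(k,n)=\begin{cases}
\displaystyle\min\Big\{k,\ \frac{k+\ln n}{\ln k}\Big\}&\text{if }k\le n^{1/3},\\[3mm]
\displaystyle\frac{k}{\ln^2 n}\cdot\ln\frac{n\ln^3n}{k^2}&\text{if }n^{1/3}<k\le\sqrt n\ln n,\\[3mm]
\displaystyle\sqrt n\cdot\frac{\ln\ln n}{\ln n}&\text{if }k>\sqrt n\ln n.
\end{cases}
\]
The upper bound holds even if the cart seller also has the information of the delayed seller.
\end{theorem}

Thus, for a fixed page size, the value of the cart stays bounded as the supply grows, while the value of a single timely bit does not. Moreover, no choice of page size lets the cart reach the order $\sqrt n$.

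\paragraph{Techniques.}
We assign to each utility level a potential, which counts the slots for expensive items that a blind seller can create below that level. Lemma~\ref{lem:ladder} bounds the potential in terms of the blind revenue. We then show that every page of a watching seller must pay for its expensive items by raising the potential, by risking the loss of the buyer, or by using up supply. For the cart, the key step is Lemma~\ref{lem:cart}. It turns a page whose cart usually certifies that the utility is in a given interval into a page whose utility nearly always lies in an interval twice as long. The lower bounds all come from one family of distributions with at most four values.

\section{Preliminaries}\label{sec:prelim}

Values are drawn i.i.d.\ from a finitely supported distribution $F$ on $[0,\infty)$ that is not concentrated at $0$. We write $q(p)=\Pr_{v\sim F}[v\ge p]$. A \emph{page} $Q$ is a list of at most $k$ items with prices $p_i\ge0$. Its utility is $U(Q)=\max_{i\in Q}(v_i-p_i)$, with $U(\emptyset)=-\infty$. Each item is shown at most once, and at most $m$ items are shown in total. A \emph{copy} of an item means a fresh item with the same price. The number $n=m/k$ need not be an integer.

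Let $u(t)$ be the utility of page $t$, and let $u(0)=0$. The buyer continues after page $t$ if and only if $u(t)\ge u(t-1)+\Delta$. Let $\tau$ be the page at which she stops, which may be an empty page. She then buys the best offer she has seen, provided its utility is nonnegative. Ties go to the higher price, and then to the item listed first. Her \emph{cart} is the best offer so far. Whenever she continues, the cart is an item of the latest page.

We attach independent values in advance to all positions on all potential pages. By fixing their random choices, we may assume that sellers are deterministic. Let $\opt>0$ be the supremum of the expected revenue of a blind seller, and define $\opt_\del$, $\opt_\cart$ and $\opt_\full$ likewise.

\paragraph{A Single Page.}
We often use the inequality $1-(1-y)^j\ge\frac12\min\{1,jy\}$ for $y\in[0,1]$.

\begin{claim}\label{cl:single}
(a) If $p>2\opt$, then $p\,q(p)\le2\opt/k$. (b) If a page $Q$ has $\Pr[U(Q)\ge a]\ge\frac12$, then $a\le2\opt$.
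\end{claim}
\begin{proof}
One page of $k$ items priced at $p$ shows that $\opt\ge\frac p2\min\{1,kq(p)\}$, which gives (a). In (b), since prices are nonnegative, the largest of $k$ values is at least $a$ with probability at least $\frac12$. For $a>0$, a page of $k$ items priced at $a$ therefore earns at least $a/2$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

This section proves the upper bounds of Theorem~\ref{thm:full}, and that of Theorem~\ref{thm:cart} for $k\le n^{1/3}$. Larger pages need one more argument, given in Section~\ref{sec:large}. In both sections the cart seller may also have the delayed information. Put
\[
C=2^{13},\qquad M=\frac{k+\ln n}{\ln k}.
\]

\begin{theorem}\label{thm:upper}
The expected revenue of a seller is at most $6CK\cdot\opt$, where $K=8\sqrt n$ for the fully informed seller, $K=8$ for the delayed seller, and $K=\min\{8k,32M\}$ for the cart seller.
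\end{theorem}

We set up the proof for an arbitrary $K\ge8$ and substitute these values at the end. Call an item \emph{expensive} if its price is at least $CK\opt$, and a \emph{bait} otherwise. If $q(CK\opt)=0$, there is nothing to prove. Otherwise let $P$ maximize $p\,q(p)$ over $p\ge CK\opt$, and define
\[
\lambda=\frac{C\opt}{P\,q(P)}.
\]
By Claim~\ref{cl:single}(a) and the choice of $P$,
\begin{equation}\label{eq:lambda}
\lambda\ge 2^{12}k,\qquad q(p)\le\frac1{K\lambda}\quad\text{for every expensive price }p.
\end{equation}
Let $e_t$ be the number of expensive items on page $t$. The values on a page are independent of its prices and of whether it is seen. Hence the expected revenue is at most
\begin{equation}\label{eq:revenue}
CK\opt+P\,q(P)\E\Big[\sum_{t\le\tau}e_t\Big]=C\opt\cdot\Big(K+\frac1\lambda\E\Big[\sum_{t\le\tau}e_t\Big]\Big).
\end{equation}
It suffices to show that $\E[\sum_{t\le\tau}e_t]\le5K\lambda$.

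\subsection{The potential}

\begin{definition}[Ladder]
A \emph{rung} $(Q,a,b,f)$ consists of a page $Q$, numbers $a\le b$, and an integer $f$ with $\lambda/n\le f\le k-|Q|$, such that
\[
\Pr\big[U(Q)\notin[a,2b-a]\big]\le f/\lambda.
\]
A \emph{ladder} is a finite sequence of rungs $(Q_t,a_t,b_t,f_t)$ with $a_1\ge\Delta$ and $a_{t+1}\ge b_t+\Delta$. Its \emph{weight} is $\sum_tf_t$, and its \emph{top} is the last $b_t$. The empty ladder has weight $0$ and top $0$.
\end{definition}

The intervals $[a_t,b_t]$ are disjoint, but the utilities are confined only to intervals twice as long, which may overlap. We will need this slack for the cart seller.

\begin{lemma}\label{lem:ladder}
Every ladder has weight less than $\lambda$.
\end{lemma}
\begin{proof}
Suppose not. We construct a blind mechanism that earns more than $\opt$. Since $f_t\le k\le\lambda/8$, we can pass to a prefix of the ladder with weight in $[\lambda/8,\lambda/4]$. It has at most $n/4$ rungs, so the supply suffices for one full page per rung. By Claim~\ref{cl:single}(b), $a_t\le2\opt$ for all $t$.

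\emph{Removing the overlaps.}
Let $d_t=b_t-a_t+\Delta$, so that $\sum_{s<t}d_s\le a_t-\Delta$. Mark each rung independently with probability $\frac14$. Keep a marked rung $t$ if
\[
2\sum_{s<t,\ s\text{ marked}}d_s\le a_t-\Delta.
\]
By Markov's inequality, each rung is kept with probability at least $\frac18$. Fix an outcome in which the kept weight is at least $\lambda/64$. For a kept rung put $a_t'=\Delta+2\sum_{s<t,\ s\text{ kept}}d_s\le a_t$ and $c_t=a'_t+2(b_t-a_t)$, and raise all prices of $Q_t$ by $a_t-a'_t$. Renumber the kept rungs $1,\dots,T$. Then $a_1'=\Delta$ and $c_t+\Delta\le a'_{t+1}\le2\opt$ for $t<T$. By a union bound, the event
\[
\mathcal E=\{U(Q_t)\in[a_t',c_t]\text{ for all }t\}
\]
has probability at least $\frac34$.

\emph{Choosing the pages that earn revenue.}
Let $h=512\,k\,\opt/\lambda$. The positive numbers $c_{t+1}-c_t$, for $t\le T-2$, sum to at most $2\opt$. So at most $\lambda/(256k)$ of them are $h$ or more, and the corresponding rungs $t$ have total weight at most $\lambda/256$. The last two rungs also have total weight at most $\lambda/256$. The remaining rungs have weight at least $\lambda/128$. Among them, take those of the heavier parity. We obtain a set $D$ of weight at least $\lambda/256$ such that every $t\in D$ satisfies $t+1\notin D$ and $c_t<c_{t+1}<c_t+h$.

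\emph{Choosing the price.}
We claim that some $z\in[P/2,P]$ has $q(z+h)\ge q(z)/2$. Otherwise, stepping down from $P$ in $J=\lfloor P/(2h)\rfloor$ steps of length $h$ gives $q(P/2)\ge2^Jq(P)$. Since $P\ge C\opt$, we have $2^J\ge J\ge\lfloor8\lambda/k\rfloor\ge\lambda/k$. Then $\frac P2q(P/2)\ge C\opt/(2k)$, contradicting Claim~\ref{cl:single}(a).

\emph{The mechanism.}
Show $Q_1,\dots,Q_T$, adding to each page $t\in D$ another $f_t$ items at price $z-c_t\ge P/2-2\opt\ge P/4$. Call an added item \emph{live} if its value is at least $z$. Since $q(z)\ge q(P)$ and $\lambda q(P)\le1$, a live item exists with probability at least $\lambda q(P)/512$. Given that one exists, the first live item has value at least $z+h$ with probability at least $\frac12$. These events are independent of $\mathcal E$.

Suppose they occur together with $\mathcal E$, and the first live item is on page $t$. Then $u(s)\in[a'_s,c_s]$ for all $s<t$, so the buyer reaches page $t$. There $u(t)\ge c_t+h>c_{t+1}\ge u(t+1)$. She therefore stops at page $t+1$ and buys an added item of page $t$. The expected revenue is at least
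\[
\frac34\cdot\frac{\lambda q(P)}{512}\cdot\frac12\cdot\frac P4=\frac{3C}{2^{14}}\opt>\opt.\qedhere
\]
\end{proof}

For $y\ge0$, let $\Phi(y)$ be the largest weight of a ladder with top at most $y$. This function is nondecreasing, and $0\le\Phi<\lambda$. For the given watching seller, charge each page $t\le\tau$ the amount
\[
Z_t=\begin{cases}1&\text{if }t\ge\tau-1,\\ \big(\Phi(u(t+1))-\Phi(u(t-1))\big)/\lambda&\text{if }t\le\tau-2.\end{cases}
\]
The charges lie in $[0,1]$, and telescoping gives $\sum_{t\le\tau}Z_t\le4$.

\subsection{Charging one page}\label{sec:charge}

Fix $t$ and condition on the values in all positions outside page $t$, including those on later pages. This determines whether page $t$ is seen. Suppose it is. Its prices and the number $x=u(t-1)\ge0$ are then also determined. Let $Q$ be the list of its baits, and put $f=k-|Q|$ and $a=x+\Delta$. We will prove that, under this conditioning,
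\begin{equation}\label{eq:local}
\frac f\lambda\le K\Big(\E[Z_t]+\frac1n\Big).
\end{equation}

This implies the theorem. Indeed, if page $t$ has $s_t$ items, then $e_t=s_t-|Q|\le fs_t/k$. So \eqref{eq:local} gives $e_t/\lambda\le K(\E[Z_t]+s_t/m)$. Removing the conditioning and summing over $t$ yields $\E[\sum_{t\le\tau}e_t]\le5K\lambda$, as required in \eqref{eq:revenue}.

Suppose from now on that \eqref{eq:local} fails, and put $\eta=2f/(K\lambda)$. Then
\begin{equation}\label{eq:eta}
\E[Z_t]<\frac\eta2,\qquad\eta>\frac2n,\qquad f>\frac{K\lambda}n.
\end{equation}
Let $I$ be the buyer's favorite item in $Q$.

\begin{claim}\label{cl:page}
Let $g$ be an integer with $\lambda/n\le g\le k$, and suppose that $\delta=\eta\lambda/g$ is at most $\frac14$. Then $\eta\le\delta$, and there is $b\ge a$ such that:
\begin{enumerate}
\item[(a)] $\Pr[U(Q)<a]\le\eta$ and $\Pr[U(Q)>b]\le\delta$.
\item[(b)] Every page $Q'$ with $|Q'|\le k-g$ has $\Pr[U(Q')\notin[a,2b-a]]>g/\lambda$.
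\item[(c)] For the cart seller there is $S\subseteq Q$ with $\Pr[I\notin S]\le\delta$ and $\Pr[I\in S,\ U(Q)>b]\le\eta$. For the delayed seller this holds with $S=Q$.
\end{enumerate}
\end{claim}
\begin{proof}
We have $\eta\le\delta$ because $g\le k\le\lambda$. Call an outcome \emph{good} if all expensive items on page $t$ have negative utility and the buyer continues after both page $t$ and page $t+1$. In a good outcome, the cart after page $t$ is $I$, and
\[
a\le U(Q)=u(t)<u(t+1).
\]
Let $Z'$ equal $Z_t$ in good outcomes and $1$ otherwise. By \eqref{eq:lambda}, some expensive item on page $t$ has nonnegative utility with probability at most $f/(K\lambda)=\eta/2$. Hence $\E[Z']\le\eta$.

Call a number $y$ \emph{high} if $y\ge0$ and $\Phi(y)\ge\Phi(x)+g$. Every number above a high number is high. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr[\text{not good}]\le\eta,\qquad\Pr[\text{not good, or }u(t+1)\text{ is high}]\le\delta.
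\end{equation}
Thus $\Pr[U(Q)<a]\le\eta$ and $\Pr[U(Q)\text{ is high}]\le\delta$. Among the finitely many numbers $v-p_i$, with $v$ in the support of $F$ and $i\in Q$, let $b$ be the largest that is not high. Since $\eta+\delta<1$, it exists and $b\ge a$. Now $U(Q)$ is high exactly when $U(Q)>b$, which proves (a).

If (b) failed, $(Q',a,b,g)$ would be a rung. Appending it to a heaviest ladder with top at most $x$ would show that $b$ is high.

For (c), recall that all values outside page $t$ are fixed. For the cart seller, the utility of page $t+1$ after the buyer continues with cart $i\in Q$ is therefore a fixed number $y_i$. (If she cannot continue with cart $i$, choose $y_i$ arbitrarily.) Let $S=\{i\in Q:y_i\text{ is not high}\}$. The second bound in \eqref{eq:markov} gives $\Pr[I\notin S]\le\delta$. If $I\in S$ and $U(Q)>b$, then $y_I<U(Q)$, so the outcome is not good. This has probability at most $\eta$. For the delayed seller all $y_i$ can be taken equal. Then $S$ is empty or equal to $Q$, and it is not empty because $\delta<1$.
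\end{proof}

The next lemma shows how a blind seller can do without the cart in part (c).

\begin{lemma}\label{lem:cart}
Let $Q$ be a page with favorite item $I$. Let $S\subseteq Q$, $a\le b$ and $1/n\le\eta\le\delta\le\frac14$ satisfy
\[
\Pr[U(Q)<a]\le\eta,\qquad\Pr[I\notin S]\le\delta,\qquad\Pr[I\in S,\ U(Q)>b]\le\eta.
\]
\begin{enumerate}
\item[(i)] $\Pr[U(S)<a]\le2\delta$ and $\Pr[U(S)>b]\le2\eta$.
\item[(ii)] If $\delta<1/k$, then $\Pr[U(Q)>b]\le2k\eta$.
\item[(iii)] If $k\ge16$ and $\delta\le\frac{\ln k}{8k}$, then some page $Q'$ with $|Q'|\le|Q|$ has $\Pr[U(Q')<a]\le\eta$ and $\Pr[U(Q')>2b-a]\le8M\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $U(S)<a$, then $U(Q)<a$ or $I\notin S$, which gives the first bound. Next,
\begin{equation}\label{eq:tail}
\Pr[U(Q)>b]\le\delta+\eta\le2\delta\le\tfrac12.
\end{equation}
The events $U(S)>b$ and $U(Q\setminus S)\le b$ are independent, and the latter has probability at least $\frac12$. Together they imply $I\in S$ and $U(Q)>b$. This gives the second bound.

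(ii) Let $w_i=\Pr[I=i]$. If $p_i<p_j$ and $j$ is the favorite, then exchanging the values of $i$ and $j$ makes $i$ the unique best item. As values are i.i.d.,
\begin{equation}\label{eq:swap}
p_i<p_j\quad\text{implies}\quad w_i\ge w_j.
\end{equation}
Hence some item of minimum price has $w_i\ge1/k>\delta$, and so belongs to $S$. By (i), its utility exceeds $b$ with probability at most $2\eta$. The same then holds for every item of $Q$, and we take a union bound.

(iii) Let $p_Q$ and $p_S$ be the lowest prices in $Q$ and in $S$. We first show that $p_S-p_Q\le b-a$. Otherwise $p_S+a>p_Q+b$, so by \eqref{eq:tail} each item of $S$ has utility at least $a$ with probability at most $2\delta$. Then
\[
2\delta\ge\Pr[U(S)<a]\ge(1-2\delta)^k\ge e^{-4\delta k}\ge k^{-1/2}.
\]
This is impossible, since $2\delta\le\frac{\ln k}{4k}<k^{-1/2}$. Consequently every $i\in Q$ satisfies
\begin{equation}\label{eq:wide}
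\Pr[v_i-p_i>2b-a]\le\Pr_{v\sim F}[v-p_S>b]\le2\eta.
\end{equation}

Call $i\in Q$ \emph{heavy} if $w_i\ge k^{-3/2}$, and \emph{light} otherwise. By \eqref{eq:swap}, no light item is cheaper than a heavy one. At most $\delta k^{3/2}$ heavy items lie outside $S$. Let $S'$ be the set of heavy items in $S$. The favorite is light with probability at most $k^{-1/2}$, so
\[
\Pr[U(S')<a]\le\eta+\delta+k^{-1/2}\le2k^{-1/2}\le k^{-1/4}.
\]
Put $R=\lfloor4\ln n/\ln k\rfloor+1$. If there are at least $(R-1)|S'|$ light items, let $Q'$ consist of $R$ copies of $S'$. Then $|Q'|\le|Q|$ and $\Pr[U(Q')<a]\le k^{-R/4}\le1/n\le\eta$. Otherwise, obtain $Q'$ from $Q$ by replacing each light item with a copy of an item of $S'$, using each item of $S'$ for at most $R-1$ replacements. No price goes up, so again $\Pr[U(Q')<a]\le\eta$.

In both cases $Q'$ is contained in the union of $R$ copies of $S$ and the heavy items outside $S$. By (i) and \eqref{eq:wide},
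\[
\Pr[U(Q')>2b-a]\le2\eta\big(R+\delta k^{3/2}\big)\le2\eta\Big(\frac{4\ln n}{\ln k}+1+\frac{\sqrt k\ln k}8\Big)\le8M\eta.
\]
The last step holds because each of the last two terms in parentheses is at most $k/\ln k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Claim~\ref{cl:page} with $g=f$. This is allowed by \eqref{eq:eta}, and because $\delta=2/K\le\frac14$. Part (b) says that the utility of every page with at most $|Q|$ items misses $[a,2b-a]$ with probability greater than $f/\lambda=K\eta/2$. In each case we exhibit a page that contradicts this.
\begin{itemize}
\item \emph{Fully informed seller, $K=8\sqrt n$.} Here $\eta>2/n=128/K^2$, so $\delta<K\eta/64$. The page $Q$ misses with probability at most $\eta+\delta<K\eta/2$.
\item \emph{Delayed seller, $K=8$.} Since $S=Q$, the page $Q$ misses with probability at most $2\eta<K\eta/2$.
\item \emph{Cart seller, $K=8k$.} By Lemma~\ref{lem:cart}(ii), $Q$ misses with probability at most $(1+2k)\eta<K\eta/2$.
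\item \emph{Cart seller, $K=32M<8k$.} Then $\ln k>4$ and $\delta\le\frac{\ln k}{16k}$. The page $Q'$ of Lemma~\ref{lem:cart}(iii) misses with probability at most $(1+8M)\eta<K\eta/2$.
\end{itemize}
This proves \eqref{eq:local}, and with it the theorem.
\end{proof}

\section{Proof of the Cart Upper Bound for Large Pages}\label{sec:large}

Let $k>n^{1/3}$, and define
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\frac k{\ln n},\sqrt n\Big\},\qquad L=\ln\frac{n\ln n}{\kappa^2}\ge\ln\ln n.
\end{equation}
In both remaining cases of Theorem~\ref{thm:cart}, $G(k,n)=\kappa L/\ln n$. If $n\ge3$ is bounded by a constant, then $G=\Theta(1)$ and $1\le\Gamma_\cart\le\Gamma_\full=O(1)$. So we assume that $n$ exceeds a large absolute constant.

We run the proof of Section~\ref{sec:upper} with $K=23040\,\kappa L/\ln n$. Since $\kappa\ge n^{1/3}/\ln n$, we may assume that $K\ge20n^{1/4}\ge48$, $L\ge1$ and $k\ge\max\{16,\ln n\}$. It again suffices to prove \eqref{eq:local}. Suppose it fails, keep the notation of Section~\ref{sec:charge}, and let $\varphi=f/k$ be the fraction of the page not used by baits. We show first that $\varphi$ cannot be small, and then that it cannot be large.

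Both steps use the following observation. If $B'$ consists of the $j\ge1$ cheapest items of a page $B$, then
\begin{equation}\label{eq:thin}
\Pr[U(B')<a]\le\Pr[U(B)<a]^{j/|B|}.
\end{equation}
Indeed, $\Pr[U(B)<a]$ is a product over the items, and the cheapest items give its smallest factors.

\paragraph{Removing baits.}
Apply Claim~\ref{cl:page} with $g=\lfloor k/4\rfloor\ge k/5$. This is allowed, since $\lambda/n<f/K\le g$ and $\delta=2f/(Kg)\le10\varphi/K\le\frac14$.

Let $Q'$ be any page with $\Pr[U(Q')<a]\le\eta$. Keep only its $k-g$ cheapest items, or all of them if there are fewer. By \eqref{eq:thin}, the utility of the resulting page is below $a$ with probability at most
\[
\eta^{3/4}\le n^{1/4}\eta=n^{1/4}\delta\cdot\frac g\lambda\le\frac g{2\lambda}.
\]
Claim~\ref{cl:page}(b), applied to this smaller page, therefore implies
\begin{equation}\label{eq:musttail}
\Pr[U(Q')>2b-a]>\frac g{2\lambda}=\frac\eta{2\delta}.
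\end{equation}

We deduce that $\delta>1/(96\kappa)$. Taking $Q'=Q$ and using Claim~\ref{cl:page}(a) gives $\delta^2>\eta/2>1/n$, which settles the case $\kappa=\sqrt n$. Suppose that $\kappa=k/\ln n$ and $\delta\le1/(96\kappa)$. Since $\ln n<3\ln k$, we have $\delta\le\frac{\ln k}{8k}$ and $M\le2k/\ln k\le6\kappa$. The page of Lemma~\ref{lem:cart}(iii) then satisfies $\Pr[U(Q')>2b-a]\le48\kappa\eta\le\eta/(2\delta)$, contradicting \eqref{eq:musttail}. Hence
\begin{equation}\label{eq:phi}
\varphi\ge\frac{K\delta}{10}>\frac K{960\kappa}=\frac{24L}{\ln n}.
\end{equation}

\paragraph{Adding baits.}
By \eqref{eq:phi}, $f\ge2$. Apply Claim~\ref{cl:page} afresh with $g=\lfloor f/2\rfloor\ge f/3>\lambda/n$. Now $\delta\le6/K\le\frac18$, and we obtain new $b$ and $S$. Let $Q'$ consist of $S$ and a second copy of its $\min\{g,|S|\}$ cheapest items. Then $|Q'|\le k-f+g\le k-g$, and the duplicated fraction of $S$ is at least $g/k\ge\varphi/3$. Lemma~\ref{lem:cart}(i) and \eqref{eq:thin} give
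\[
\Pr[U(Q')<a]\le(12/K)^{1+\varphi/3},\qquad\Pr[U(Q')>b]\le4\eta=\frac{4\delta g}\lambda\le\frac g{2\lambda}.
\]
By Claim~\ref{cl:page}(b) and \eqref{eq:eta}, $(12/K)^{1+\varphi/3}>g/(2\lambda)>K/(6n)$. Therefore
\[
(K/12)^{\varphi/3}<\frac{72n}{K^2}\le\frac{n\ln^2n}{\kappa^2}=e^L\ln n\le e^{2L}.
\]
On the other hand, $K/12\ge n^{1/4}$ and \eqref{eq:phi} give $(K/12)^{\varphi/3}\ge n^{\varphi/12}>e^{2L}$. This contradiction proves \eqref{eq:local}. Thus $\Gamma_\cart\le6CK=O(G(k,n))$.\qed

\section{Lower Bounds}\label{sec:lower}

All our instances start from a \emph{base distribution} with values $0$, $N$ and $N+1$, taken with probabilities $\alpha$, $1-\alpha-\beta$ and $\beta$. The numbers $N\ge1$ and $\Delta\le\frac12$ are chosen below.

The seller maintains a \emph{level} $a$. A \emph{scheme} specifies $r\le k$ baits per page. Each bait is either an \emph{anchor}, priced at $N-a$ or at $N-a-\Delta$, or a \emph{probe}, priced at $N+1-a-\Delta$. Anchors are priced at $N-a$ unless we say otherwise. If some anchor has nonzero value, the utility of the baits lies in $[a,a+1+\Delta]$.

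The scheme also specifies an \emph{alarm}. This is an event that the seller can observe, and it depends on the values of the baits in the same way at every level. A page \emph{fails} if all its anchors have value $0$, or if the utility of its baits exceeds $a+\Delta$ without an alarm.

\begin{lemma}\label{lem:scheme}
Let $\xi,A,\rho>0$. Suppose that, for all $N\ge1$ and $\Delta\in(0,\frac12]$, a page of the scheme fails with probability at most $\xi$ and raises an alarm with probability at most $A$. Suppose also that
\begin{equation}\label{eq:rho}
\alpha^j(1-\beta)^s+1-(1-\beta)^j\ge\rho\Big(1-\frac sk\Big)\quad\text{for all integers }0\le j\le s\le k,
\end{equation}
where $0^0=1$. Then, on some instance with at most four values, a seller who observes the alarms earns
\[
\Omega\Big(\Big(1-\frac rk\Big)\min\Big\{\rho n,\ \frac\rho\xi,\ \frac1A\Big\}\Big)\cdot\opt.
\]
\end{lemma}
\begin{proof}
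Taking $s=0$ in \eqref{eq:rho} shows that $\rho\le1$. Let $T=\lfloor\frac14\min\{n,1/\xi\}\rfloor$. If $T=0$, the minimum in the statement is below $4$, and the seller can simply ignore the alarms. Otherwise put $\Delta=1/(2T)$ and $N=4TA+1$. In this proof an item is \emph{expensive} if its price exceeds $N+1$. We first count the expensive items seen under the base distribution, where they do not affect the buyer's behavior.

\emph{The watching seller.}
He shows up to $T$ pages, each with the $r$ baits and $k-r$ expensive items. He starts at level $a_1=\Delta$. He sets $a_{t+1}=a_t+2\Delta+1$ after an alarm, and $a_{t+1}=a_t+2\Delta$ otherwise. He ends the menu if $a_t+\Delta>N$, so no price is ever negative.

Since $a_t+\Delta$ equals $2t\Delta\le1$ plus the number of earlier alarms, the menu ends early only if there are more than $4TA$ alarms. This has probability at most $\frac14$. Some page fails with probability at most $T\xi\le\frac14$. If neither happens, then $u(t)\in[a_t,a_{t+1}-\Delta]$ for all $t$, and the buyer sees all $T$ pages. The expected number of expensive items she sees is therefore at least $X=(k-r)T/2$.

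\emph{The blind seller.}
Take any fixed sequence of pages. For $t\le\tau$, let $W_t=k/\rho$ if $t\ge\tau-1$, and $W_t=k(u(t+1)-u(t-1))$ otherwise. Then
\[
\sum_{t\le\tau}W_t\le Y:=2k/\rho+2k(N+1).
\]
Condition on the values outside page $t$, and suppose that page $t$ is seen. This fixes $x=u(t-1)\ge0$ and the utility $y$ of page $t+1$. Let $s$ be the number of items on page $t$ that are not expensive. We claim that $\E[W_t]\ge k-s$.

If $y-x\ge1$, then always $W_t\ge k$. Otherwise the buyer can continue after both pages only if $x<u(t)<x+1$. Let $j\le s$ be the number of items with $N-p_i>x$. If one of them has value $N+1$, then $u(t)>x+1$. If they all have value $0$, and none of the other $s-j$ items has value $N+1$, then $u(t)\le x$. These two events are disjoint, and by \eqref{eq:rho} their total probability is at least $\rho(1-s/k)$. On both, $W_t=k/\rho$, which proves the claim. So the buyer sees at most $Y$ expensive items in expectation.

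\emph{From expensive items to revenue.}
Replace each value, independently with probability $\gamma$, by $H=\gamma^{-2}$, where $\gamma$ is small. Under a blind mechanism, some item is affected with probability at most $m\gamma$. Hence the buyer sees at most $Y+m^2\gamma$ expensive items in expectation, and
\[
\opt\le N+1+\gamma H(Y+m^2\gamma).
\]
The watching seller prices his expensive items at $H-N-2$. Suppose exactly one of his $Tk\le m$ positions is affected, and it holds an expensive item that the buyer sees in the base run. Then she still reaches that item. She buys it, because its utility $N+2$ exceeds all others. His revenue is thus at least $(H-N-2)\gamma(1-\gamma)^mX$. As $\gamma\to0$, the ratio of the two bounds tends to
\[
\frac XY\ge\frac{(1-r/k)\,T}{12/\rho+16TA}.
\]
Since $T\ge\frac18\min\{n,1/\xi\}$, the lemma follows.
\end{proof}

We apply the lemma to four schemes. All gaps are at least $1$, so we may ignore parameters for which the desired lower bound is a constant.

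\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:full}]
Assume $n\ge3$. Use $d=\lfloor k/2\rfloor\ge k/3$ anchors and no probes. Raise an alarm when the utility exceeds $a+\Delta$. Put $\alpha=n^{-1/d}$ and $\beta=1/(k\sqrt n)$. This defines a distribution, since $1-\alpha\ge\frac12\min\{1,\ln n/d\}\ge1/k$. We can take $\xi=\alpha^d=1/n$ and $A=1/\sqrt n$.

If $j\le d/2$, then $\alpha^j(1-\beta)^s\ge n^{-1/2}(1-n^{-1/2})$. If $j>d/2$, then $1-(1-\beta)^j\ge d\beta/4$. So \eqref{eq:rho} holds with $\rho=1/(12\sqrt n)$, and Lemma~\ref{lem:scheme} gives a gap of $\Omega(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cart}]
The first two schemes below together cover $k\le n^{1/3}$, where $G(k,n)\le\min\{k,\ln n/\ln k\}+k/\ln k$. The third covers $k>n^{1/3}$.

\smallskip
\emph{One anchor with backups.}
Let $d=\lfloor\min\{k/2,\ln n/\ln k\}\rfloor$, and assume $d\ge2$. Put $\alpha=1/k$ and $\beta=k^{-d}\ge1/n$. Use $d$ anchors, the first of them priced at $N-a-\Delta$. Raise an alarm when the cart is not the first anchor.

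An alarm requires that the first anchor has value $0$ or that another anchor has value $N+1$. So we can take $A=2/k\ge\alpha+d\beta$. A failure requires that all anchors have value $0$ or that the first has value $N+1$. So we can take $\xi=\alpha^d+\beta=2\beta$.

If $j\le d/2$, then $\alpha^j(1-\beta)^s\ge k^{-d/2}/2\ge d\beta/2$. If $j>d/2$, then $1-(1-\beta)^j\ge d\beta/4$. Thus \eqref{eq:rho} holds with $\rho=d\beta/4$, and the gap is $\Omega(d)=\Omega(\min\{k,\ln n/\ln k\})$.

\smallskip
\emph{Half a page of probes.}
Let $6\le k\le n^{1/3}$. Put $\alpha=0$ and define $\beta$ by $(1-\beta)^k=k^{-2}$, so that $k^{-2}\le\beta\le2\ln k/k$. Use one anchor and $\lceil k/2\rceil$ probes; then $1-r/k\ge\frac14$. Raise an alarm when the cart is the anchor.

A probe has utility at most $a+\Delta$, so a page never fails, and we take $\xi=1/n$. An alarm requires that the anchor has value $N+1$ or that no probe does. So we can take $A=\beta+1/k=O(\ln k/k)$. The left side of \eqref{eq:rho} is at least $k^{-2}$ for $j=0$, and at least $\beta$ for $j\ge1$. Thus $\rho=k^{-2}$ works. Since $\rho n\ge k$, the gap is $\Omega(k/\ln k)$.

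\smallskip
\emph{Probes on large pages.}
Let $k>n^{1/3}$ with $n$ large, and take $\kappa$ and $L$ from \eqref{eq:kappa}. Put $\mu=L+\ln\kappa=\ln(n\ln n/\kappa)$, so that $\frac12\ln n\le\mu\le\ln n$. Define
\[
d=\Big\lceil\frac k{\kappa\ln n}\Big\rceil,\qquad\alpha=n^{-1/d},\qquad\beta=1-e^{-\mu/k}.
\]
Then $\alpha\le1-\beta$, because $d\le k$ and $\mu\le\ln n$. Also $k/(\kappa\ln n)\ge1$ and $\beta=\Theta(\ln n/k)$, so $d\beta=\Theta(1/\kappa)$. Use $d$ anchors and $\lceil k\ln\kappa/\mu\rceil$ probes. The number of positions left over is
\[
k-r\ge kL/\mu-1-d=\Omega(kL/\ln n).
\]
Raise an alarm when the cart is an anchor. As in the previous scheme, a utility above $a+\Delta$ always raises an alarm, so we can take $\xi=\alpha^d=1/n$. An alarm requires that some anchor has value $N+1$ or that no probe does. So we can take $A=d\beta+1/\kappa=O(1/\kappa)$.

To check \eqref{eq:rho}, write $\psi=1-s/k$. If $j\ge\psi d/4$, then $1-(1-\beta)^j=\Omega(\psi/\kappa)=\Omega(\psi\kappa/n)$, since $\kappa^2\le n$. Otherwise $\alpha^j\ge n^{-\psi/4}\ge e^{-\mu\psi/2}$, and
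\[
\alpha^j(1-\beta)^s\ge e^{-\mu}e^{\mu\psi/2}\ge\frac\kappa{n\ln n}\cdot\frac{\mu\psi}2\ge\frac{\psi\kappa}{4n}.
\]
So \eqref{eq:rho} holds with $\rho=\Omega(\kappa/n)$. Lemma~\ref{lem:scheme} gives a gap of $\Omega(\kappa L/\ln n)=\Omega(G(k,n))$.
\end{proof}

\section{Open problems}

Our lower bounds rely on irregular distributions with a rare, very large value. We do not know the order of the gaps for distributions with a monotone hazard rate. The constants in our upper bounds are also large, and we have not tried to optimize them.

The cart reveals only the top of the buyer's ranking. A wish list might reveal her $j$ favorite items on each page. How does the value of this information grow with $j$?

Lastly, the bound $O(k)$ for the cart rests on \eqref{eq:swap}, which uses identical distributions. With different distributions, an item of known value could serve as an exact probe of the buyer's utility. It would be interesting to know how much heterogeneity makes the cart as valuable as the utility itself.

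\end{document}
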